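\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Cv}{\mathbf{C}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Or}{\mathbf{O}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}

\title{Quadratic Form Rerandomization is Optimal among All Designs\\
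for High-Dimensional Gaussian Covariates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
{\em Rerandomization redraws a treatment assignment until a measure of covariate imbalance, usually a quadratic form, falls below a threshold. Existing optimality results fix the number of covariates and compare acceptance rules only with one another. We compare quadratic forms with every design that has equal group sizes, for Gaussian covariates whose dimension $d$ may be proportional to the sample size $n$ or larger. First, we find the covariance matrix of the entire assignment vector, in operator norm, at acceptance probabilities that are exponentially small in $n$. This gives the variance of the difference-in-means estimator for all potential outcomes at once. Second, for $d\le n/2$ we show that quadratic forms are an asymptotically complete class: any design is matched by a single quadratic form, for every coefficient vector and every bound on the residuals. Nearly deterministic designs are matched up to a term of order $e^{-n/d}$. Third, we show that Euclidean Rerandomization with an explicit positive threshold is asymptotically minimax among all designs, with the exact constant. This constant is the harmonic mean of certain eigenvalues, whereas the guarantee of the Gram--Schmidt Walk is their arithmetic mean. The result requires their geometric mean to be moderate, and we prove that such a restriction is necessary.}
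\end{abstract}

\section{Introduction}

An experimenter who observes covariates before assigning treatment can use them to make the treatment and control groups comparable. Rerandomization does so by discarding assignments whose imbalance is too large (Morgan and Rubin, 2012). Schindl and Branson (2024) observed that most criteria in use are quadratic forms in the covariate mean differences, and asked which form is best when nothing is known about the outcomes. Their answer is the Euclidean distance, which they prove minimax among quadratic forms when the dimension is fixed and the acceptance probability tends to zero.

Three questions remain. Can a design of another kind, such as matching, kernel allocation or the Gram--Schmidt Walk, do better than every quadratic form? Schindl and Branson state this as open. What happens when there are many covariates, which is when the choice of form matters most? And how small should the threshold be (Li et al., 2018)? The questions are linked. The covariance matrix of the assignment vector has a fixed trace, so variance removed from the span of the covariates reappears elsewhere. This cost vanishes in fixed-dimensional asymptotics, where a smaller threshold always looks better. When $d$ is proportional to $n$ the cost is of first order, and it determines both the best criterion and the best threshold.

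We answer the three questions for Gaussian covariates with an arbitrary covariance matrix. The potential outcomes are fixed and arbitrary. Our starting point is that a quadratic acceptance rule can be written as $u^T\G^{-1}u\le 1$, where $u$ is the normalized assignment vector and the eigenvalues of $\G$ average to one. Theorem~\ref{thm:cov} shows that $\G$ is then asymptotically the covariance of the design, and that the acceptance probability is essentially $(\det\G)^{1/2}$. For $d\le n/2$ this holds down to acceptance probability $e^{-0.55n}$, and for $d\le n/5$ down to $e^{-0.69n}$. For comparison, there are about $e^{0.693n}$ assignments in total. Thus the experimenter can prescribe the covariance of the design and read off a quadratic form that produces it. Theorem~\ref{thm:complete} uses this to match an arbitrary design. Theorem~\ref{thm:euclid} uses it to solve the minimax design problem of Kallus (2018, 2021) for approximately linear outcomes. The solution is Euclidean Rerandomization, with a threshold given by the degrees of freedom of a ridge regression.

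Our results have limits. They are asymptotic, they require equal group sizes, and they use the rotational invariance of Gaussian covariates. They concern acceptance probabilities that tend to zero, and we do not prove that such designs can always be sampled quickly. They also leave a gap between the range where the minimax bound is attained and the range where it cannot be.

Section~\ref{sec:notation} sets notation and Section~\ref{sec:review} reviews earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:num} evaluates them in an example, and Section~\ref{sec:disc} concludes. The proofs are in the supplementary material.

\section{Notation}\label{sec:notation}

There are $n$ units, of which $n/2$ are treated. Put $m=n-1$ and let $\cH$ be the $m$-dimensional space of vectors in $\mathbb R^n$ whose entries sum to zero. We regard $n\times n$ matrices as operators on $\cH$, and take traces, determinants and inverses there. The norm $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. We encode the treatment indicators $W\in\{0,1\}^n$ by the unit vector $u=(2W-\mathbf 1)/\sqrt n\in\cH$, and write $\cU$ for the set of all $\binom n{n/2}$ such vectors.

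The covariate matrix $\X\in\mathbb R^{n\times d}$ has centered columns. Let $y\in\cH$ be the centered vector of the averages $\{Y_i(1)+Y_i(0)\}/2$ of the potential outcomes. The covariate mean differences $\widehat\tau_{\X}$ and the difference-in-means estimator $\widehat\tau$ of the average treatment effect $\tau$ satisfy
\[
\sqrt n\,\widehat\tau_{\X}=2\X^Tu,\qquad \sqrt n\,(\widehat\tau-\tau)=2y^Tu .
\]
A \emph{design} $\cD$ is any conditional distribution of $u\in\cU$ given $\X$. With $\Cv=m\,\E(uu^T\mid\X)$,
\begin{equation}\label{eq:mse}
\MSE(y):=n\,\E\{(\widehat\tau-\tau)^2\mid\X\}=\frac4m\,y^T\Cv y,\qquad \tr\Cv=m .
\end{equation}
Complete randomization has $\Cv=\I$. Its mean squared error is $V(y)=4\|y\|^2/m$, and it gives $\sqrt n\,\widehat\tau_\X$ the covariance $\Sig=4\X^T\X/m$.

For a positive semi-definite $\A\in\mathbb R^{d\times d}$ let $\M_\A=4\X\A\X^T/m$. \emph{Quadratic Form Rerandomization} is the uniform distribution on the assignments that satisfy
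\[
Q_\A:=n\,\widehat\tau_\X^T\A\widehat\tau_\X=m\,u^T\M_\A u\le a .
\]
Its acceptance probability $\alpha$ is the fraction of $\cU$ that is accepted. The rule is symmetric under $u\mapsto-u$, so $\widehat\tau$ is unbiased. The eigenvalues $\eta_1,\dots,\eta_m$ of $\M_\A$ are the nonzero eigenvalues of $\Sig^{1/2}\A\Sig^{1/2}$, padded with zeros. For Euclidean Rerandomization, $\A=\I_d$, we call them $\lambda_1,\dots,\lambda_m$.

\section{Review of Optimality Results}\label{sec:review}

\subsection{Rerandomization}

For fixed $d$, Schindl and Branson (2024) show that a quadratic form multiplies the variance along its $j$th axis by $\E(Z_j^2\mid\sum_l\eta_lZ_l^2\le a)$, where the $Z_l$ are independent standard normals. The part of $y$ orthogonal to the covariates keeps its variance. Liu et al.\ (2025) show that a quadratic form is the Bayes rule among acceptance criteria with a given $\alpha$. Both papers work in the Gaussian limit of Li et al.\ (2018). Wang and Li (2022) let $d$ grow and $\alpha$ shrink by means of a Berry--Esseen bound. That approach needs $\alpha$ to exceed the error of the normal approximation, and it reaches the precision of perfect balance when $d=o(\log n)$.

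\subsection{Minimax Designs}

Efron (1971) measured the robustness of a design by the largest eigenvalue of its covariance. Kallus (2018, 2021) defined the minimax design for a class of outcomes, which is the solution of a semidefinite program over distributions on all assignments. He argued that rerandomization is in general not exactly minimax for linear outcomes. Kapelner et al.\ (2021) study the compromise between observed and unobserved imbalance. Cytrynbaum (2026) obtains minimax rates over all designs for smoothness classes.

\subsection{The Gram--Schmidt Walk}

For $\phi\in(0,1)$, the design of Harshaw et al.\ (2024) produces signs with covariance at most $\{\phi\I+(1-\phi)\xi^{-2}\X\X^T\}^{-1}$, where $\xi$ is the largest row norm of $\X$. Its mean squared error is therefore bounded by a multiple of a ridge regression loss, for any covariates. The use of the trace in \eqref{eq:mse} to limit all designs also appears in their paper. Guo et al.\ (2026) obtain the same guarantee from an explicit Ising model.

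\subsection{Other Related Work}

With Gaussian covariates, $Q_\A$ is the energy of an orthogonally invariant spin glass. The resolvent form of the covariance in Theorem~\ref{thm:cov} agrees with the mean-field predictions of Parisi and Potters (1995) and Opper and Winther (2001). Bhattacharya and Sen (2016) found the high-temperature free energy of these models by a second moment argument, and our Lemma~\ref{lem:pair} is a bound of the same kind. Aubin et al.\ (2019) and Turner et al.\ (2020) use second moments to show that well-balanced assignments exist. For the Sherrington--Kirkpatrick model, El Alaoui and Gaitonde (2024) bounded the covariance in operator norm, and Brennecke et al.\ (2024) proved that it converges to a resolvent. Like them, we begin with a Frobenius norm. We know of no such result for a general spectrum or a hard threshold. Our proof expands in spherical harmonics and shows that only degree four distinguishes the assignments from the sphere on which they lie.

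\section{Quadratic Form Rerandomization in High Dimensions}\label{sec:main}

\subsection{Theoretical Properties}

\begin{condition}\label{c:inv}
The distribution of $\X$ is invariant under left multiplication by orthogonal maps of $\cH$. The matrix $\A$ and the threshold $a$ depend on $\X$ only through $\Sig$.
\end{condition}

The invariance holds if $\X$ is obtained by centering independent rows from one Gaussian distribution, with any covariance. It survives standardizing or whitening the columns. This is the covariate model in the simulations of Schindl and Branson (2024), and the Mahalanobis, ridge, PCA and weighted Euclidean criteria are all allowed. \emph{We condition on $\Sig$ throughout.} Thus $\Sig$, $\A$ and $a$ are deterministic sequences, and probabilities concerning $\X$ refer to its law given $\Sig$.

Suppose that $m\min_j\eta_j<a<\sum_j\eta_j$, so that the threshold is below the mean of $Q_\A$. There is then a unique $t>0$ for which
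\begin{equation}\label{eq:G}
\G=\Big\{\I+t\Big(\M_\A-\frac am\I\Big)\Big\}^{-1}
\end{equation}
is positive definite with trace $m$. Indeed, the trace equation says that $t$ is a stationary point of $\sum_j\log\{1+t(\eta_j-a/m)\}$. This function is strictly concave, increases at zero, and tends to $-\infty$ at the right end of its domain. We call $\G$ the \emph{target} of the rule. By construction,
\[
Q_\A\le a\iff u^T\G^{-1}u\le1 .
\]
Write
\[
\nu_j=\frac1{1+t(\eta_j-a/m)},\qquad s^2=\sum_{j=1}^m(\nu_j-1)^2,\qquad L=-\frac12\log\det\G .
\]

To say how large $L$ may be, define for $|q|<1$
\[
\cI(q)=\tfrac{1+q}2\log(1+q)+\tfrac{1-q}2\log(1-q)=\sum_{k\ge1}\frac{q^{2k}}{2k(2k-1)},\qquad
\mathcal J(q)=-\tfrac12\log(1-q^2)=\sum_{k\ge1}\frac{q^{2k}}{2k}.
\]
The ratios of the coefficients decrease, so $\cI/\mathcal J$ decreases strictly from $1$ to $0$ on $(0,1)$. For $\rho>1$ let $q_\rho$ be the point where it equals $1-1/\rho$, and put $\ell(\rho)=\cI(q_\rho)$. The function $\ell$ is positive, continuous and decreasing, and it tends to $\log2$ as $\rho\downarrow1$. Evaluating at $q=0.94$ and $q=0.9994$ gives $\ell(2)>0.55$ and $\ell(5/4)>0.69$.

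\begin{condition}\label{c:size}
For some constant $\rho>1$: (i) $\|\G\|\le\rho$ for large $n$; (ii) $s\to\infty$; (iii) $\limsup L/n<\ell(\rho)$.
\end{condition}

The condition does not restrict $d$, and it places no lower bound on individual $\nu_j$. Part (ii) holds as soon as a growing number of the $\nu_j$ stay away from one. If $d<m$, the top eigenvalue of $\G$ has multiplicity at least $m-d$, so $\|\G\|\le m/(m-d)$. In particular, (i) and (iii) hold whenever $d\le n/2$ and $L\le0.55n$.

\begin{theorem}\label{thm:cov}
Under Conditions~\ref{c:inv} and~\ref{c:size}, as $n\to\infty$, Quadratic Form Rerandomization satisfies
\[
\alpha=\{1+o_p(1)\}\frac{(\det\G)^{1/2}}{\sqrt\pi\,s}
\qquad\text{and}\qquad
\big\|\G^{-1/2}\Cv\,\G^{-1/2}-\I\big\|=o_p(1).
\]
Hence $\MSE(y)=\{1+o_p(1)\}\,4y^T\G y/m$ uniformly over $y\in\cH$.
\end{theorem}

Because the error is uniform, the outcomes may depend on the covariates in any way. Suppose that $d<m$ and $\Sig$ is nonsingular. Let $\beta$ and $R^2$ come from the least squares fit of $y$ on $\X$, and let $\mathbf\Omega$ hold the eigenvectors of $\Sig^{1/2}\A\Sig^{1/2}$, with eigenvalues $\eta_1,\dots,\eta_d$. The asymptotic variance is then
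\[
\beta^T\Sig^{1/2}\mathbf\Omega\operatorname{diag}(\nu_1,\dots,\nu_d)\mathbf\Omega^T\Sig^{1/2}\beta
+\Big\{1+\frac{\sum_{j\le d}(1-\nu_j)}{m-d}\Big\}(1-R^2)V(y).
\]
This has the form of Proposition~1 of Schindl and Branson (2024), except for the factor in braces. The total variance reduction on the covariates is passed on to the residual, evenly across directions. When $d=n/2$ it can nearly double the residual variance.

\subsection{Comparing Quadratic Forms with an Arbitrary Design}

We describe an outcome vector by its coefficients and the size of its residual, and define
\[
\mathcal R_\cD(\beta,\sigma)=\sup\{\MSE(\X\beta+e): e\in\cH,\ V(e)\le\sigma^2\}.
\]
We write $\mathcal R_{\rm CR}$ for this risk under complete randomization. Let $L_\cD$ be the Kullback--Leibler divergence of $\cD$ from complete randomization, averaged over $\X$. For rerandomization with any criterion, quadratic or not, $L_\cD=\E\log(1/\alpha)$.

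\begin{theorem}\label{thm:complete}
Let $\X$ satisfy Condition~\ref{c:inv}, with $\Sig$ nonsingular, $d\to\infty$ and $d\le n/2$. Let $\cD$ be any sequence of designs. Put $\epsilon=0$ if $L_\cD\le n/2$, and $\epsilon=e^{-n/d}$ otherwise. There are $\A\succeq0$ and $a>0$ for which Quadratic Form Rerandomization has $\alpha\ge e^{-L_\cD}/n$ with probability tending to one, and has risk
\[
\mathcal R_{\A,a}(\beta,\sigma)\le\{1+o_p(1)\}\big\{\E\,\mathcal R_\cD(\beta,\sigma)+\epsilon\,\mathcal R_{\rm CR}(\beta,\sigma)\big\}
\]
uniformly over $\beta\in\mathbb R^d$ and $\sigma\ge0$.
\end{theorem}

One quadratic form serves for all $(\beta,\sigma)$, and it is essentially as random as the design it replaces. Every matched-pair design has $L_\cD<0.35n$, so it is matched with $\epsilon=0$. So are the marginal $p$-value rules of Zhao and Ding (2024) at any acceptance probability above $e^{-n/2}$. The term $\epsilon$ is needed only for designs that retain very little randomness, such as exact minimization of an imbalance. At $d=n/10$ it is below $5\times10^{-5}$.

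\subsection{Choosing the Optimal Quadratic Form and Threshold}

Fix $\lambda>0$, which may depend on $\Sig$. Define the ridge loss of an outcome vector, and the worst-case ratio of a design's error to that loss, by
\[
\mathcal L_\lambda(y)=\min_\beta\{V(y-\X\beta)+\lambda\|\beta\|^2\},\qquad
\mathcal K_\lambda(\cD)=\sup_{y\ne0}\frac{\MSE(y)}{\mathcal L_\lambda(y)} .
\]
Equivalently, $\mathcal K_\lambda$ is the largest mean squared error over all $y=\X\beta+e$ with $V(e)+\lambda\|\beta\|^2\le1$. Put
\[
\df=\sum_{j}\frac{\lambda_j}{\lambda_j+\lambda},\qquad
\rho_\lambda=\frac1{1-\df/m},\qquad
\G_\lambda=\rho_\lambda(\I+\M_{\I_d}/\lambda)^{-1}.
\]

\begin{theorem}\label{thm:euclid}
\begin{enumerate}
\item[(a)] For every $\X$ and every design, $\mathcal K_\lambda(\cD)\ge\rho_\lambda$. If $\mathcal K_\lambda(\cD)\le(1+\delta)\rho_\lambda$, the nuclear norm of $\Cv-\G_\lambda$ is at most $2\delta m$.
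\item[(b)] Suppose that Condition~\ref{c:inv} holds and that $\G_\lambda$ satisfies Condition~\ref{c:size}. Then Euclidean Rerandomization with the rule
\begin{equation}\label{eq:threshold}
\|\sqrt n\,\widehat\tau_\X\|^2\le\frac{\lambda\,\df}{1-\df/m}
\end{equation}
has $\mathcal K_\lambda=\{1+o_p(1)\}\rho_\lambda$. It is therefore asymptotically minimax among all designs.
\end{enumerate}
\end{theorem}

Part (a) is elementary, and the substance of the theorem is that the bound can be attained. Part (a) also shows that the optimal covariance is essentially unique. For example, the target of Mahalanobis Rerandomization has only two distinct eigenvalues. Under Condition~\ref{c:size}, that rule cannot be minimax unless the spectrum of $\G_\lambda$ concentrates on two values.

The same rule is minimax when the coefficients are confined to a ball, as in Theorem~6 of Schindl and Branson (2024), and the residual is bounded separately.

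\begin{corollary}\label{cor:ball}
Let $\beta_{\max},\sigma>0$, and suppose that $\rho_\lambda(\sigma^2+\lambda\beta_{\max}^2)$ attains its minimum $\mathcal R^*$ at some $\lambda\in(0,\infty)$. Every design has $\sup_{\|\beta\|\le\beta_{\max}}\mathcal R_\cD(\beta,\sigma)\ge\mathcal R^*$. Under the assumptions of Theorem~\ref{thm:euclid}(b) for this $\lambda$, the rule \eqref{eq:threshold} attains $\{1+o_p(1)\}\mathcal R^*$.
\end{corollary}

To interpret the assumptions, let HM, GM and AM be the harmonic, geometric and arithmetic means of the $m$ numbers $1+\lambda_j/\lambda$. Then $\rho_\lambda=\mathrm{HM}$, and $\G_\lambda$ has $L=\frac m2\log(\mathrm{GM}/\mathrm{HM})$. Parts (i) and (iii) of Condition~\ref{c:size} therefore hold if
\[
\df\le n/2\ \text{ and }\ \mathrm{GM}\le3\,\mathrm{HM},\qquad\text{or if}\qquad
\df\le n/5\ \text{ and }\ \mathrm{GM}\le3.97\,\mathrm{HM}.
\]
The constants $3$ and $3.97$ cannot be replaced by anything larger than $4$.

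\begin{proposition}\label{prop:barrier}
Under Condition~\ref{c:inv}, with probability at least $1-2/\sqrt n$, every design has $\mathcal K_\lambda(\cD)\ge\mathrm{GM}/4$.
\end{proposition}

The Gram--Schmidt Walk has the ridge penalty $\lambda$ when $1/\phi=1+4\xi^2/(m\lambda)$. Its guaranteed ratio, for the Horvitz--Thompson estimator, is then $m/(n\phi)$. Since $\xi^2\ge\tr(\X^T\X)/n$, this is at least $(m/n)^2\,\mathrm{AM}$. Theorem~\ref{thm:euclid} replaces the arithmetic mean by the harmonic mean, which is the best possible.

\subsection{Inference and Sampling}

Randomization tests are exact for these designs, as for any design. Theorem~\ref{thm:cov} supplies the variance for arbitrary outcomes. We also obtain a normal limit when the covariates and outcomes are jointly Gaussian.

\begin{proposition}\label{prop:clt}
Assume Conditions~\ref{c:inv} and~\ref{c:size}. Suppose that the invariance in Condition~\ref{c:inv} holds for the matrix $(\X,y)$, and that $y\neq0$. Then the randomization distribution of $\sqrt n(\widehat\tau-\tau)/(4y^T\G y/m)^{1/2}$ converges weakly to $\mathcal N(0,1)$, in probability.
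\end{proposition}

Plain rejection sampling is infeasible when $\alpha$ is exponentially small. One can instead draw from the distribution proportional to $e^{-tQ_\A/2}$ and keep the draw with probability $e^{t(Q_\A-a)/2}\mathbf 1\{Q_\A\le a\}$, which gives an exactly uniform acceptable assignment. Lu et al.\ (2026) develop a two-stage sampler of this type. Anari et al.\ (2024) sample such Ising models quickly when the spectrum of the interaction matrix is short. We make no claim about mixing in the rest of our range.

\section{Numerical Illustration}\label{sec:num}

Table~\ref{tab} evaluates the formulas for whitened covariates, where $\lambda_1=\dots=\lambda_d$. Every row satisfies Condition~\ref{c:size}. The entries are limits, not simulation results. The column for the Gram--Schmidt Walk is its guarantee for equal row norms, and its actual error may be smaller.

\begin{table}[h]
\centering
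\begin{tabular}{cc|ccc|c}
$d/n$&$\lambda_1/\lambda$&Complete randomization&Walk (AM)&Rule \eqref{eq:threshold} (HM)&$n^{-1}\log(1/\alpha)$\\\hline
0.2&10&11&3&1.22&0.14\\
0.2&100&101&21&1.25&0.35\\
0.5&2&3&2&1.50&0.07\\
0.5&10&11&6&1.83&0.30
\end{tabular}
\caption{Worst-case ratio $\mathcal K_\lambda$ of mean squared error to ridge loss.}\label{tab}
\end{table}

\section{Discussion and Conclusion}\label{sec:disc}

For high-dimensional Gaussian covariates, little or nothing is lost by restricting attention to quadratic forms. The Euclidean criterion recommended by Schindl and Branson (2024) is asymptotically minimax among all designs, once the outcomes are allowed a residual and the threshold is chosen by \eqref{eq:threshold}.

We expect Theorem~\ref{thm:cov} to extend to covariates generated from independent non-Gaussian entries, but our proof does not show this. The exact minimax value beyond Condition~\ref{c:size} is also unknown. Finally, a normal limit that is uniform over suitably regular outcomes would remove the outcome model from Proposition~\ref{prop:clt}.

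\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Anari, N., Koehler, F., and Vuong, T.-D. (2024). Trickle-down in localization schemes and applications. arXiv:2407.16104.

Aubin, B., Perkins, W., and Zdeborov\'a, L. (2019). Storage capacity in symmetric binary perceptrons. \emph{J. Phys. A} 52.

Bhattacharya, B. B. and Sen, S. (2016). High temperature asymptotics of orthogonal mean-field spin glasses. \emph{J. Stat. Phys.} 162.

Brennecke, C., Schertzer, A., Xu, C., and Yau, H.-T. (2024). The two point function of the SK model without external field at high temperature. \emph{Probab. Math. Phys.} 5.

Cytrynbaum, M. (2026). The limits of experimental design: covariate balance beyond low dimension. arXiv:2608.18057.

Dai, F. and Xu, Y. (2013). \emph{Approximation Theory and Harmonic Analysis on Spheres and Balls}. Springer.

Efron, B. (1971). Forcing a sequential experiment to be balanced. \emph{Biometrika} 58.

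El Alaoui, A. and Gaitonde, J. (2024). Bounds on the covariance matrix of the Sherrington--Kirkpatrick model. \emph{Electron. Commun. Probab.} 29.

Guo, H., Spielman, D. A., and Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Harshaw, C., S\"avje, F., Spielman, D. A., and Zhang, P. (2024). Balancing covariates in randomized experiments with the Gram--Schmidt Walk design. \emph{J. Amer. Statist. Assoc.} 119.

Kallus, N. (2018). Optimal a priori balance in the design of controlled experiments. \emph{J. R. Stat. Soc. B} 80.

Kallus, N. (2021). On the optimality of randomization in experimental design: how to randomize for minimax variance and design-based inference. \emph{J. R. Stat. Soc. B} 83.

Kapelner, A., Krieger, A. M., Sklar, M., Shalit, U., and Azriel, D. (2021). Harmonizing optimized designs with classic randomization in experiments. \emph{Amer. Statist.} 75.

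Li, X., Ding, P., and Rubin, D. B. (2018). Asymptotic theory of rerandomization in treatment-control experiments. \emph{Proc. Natl. Acad. Sci.} 115.

Liu, Z., Han, T., Rubin, D. B., and Deng, K. (2025). A Bayesian criterion for rerandomization. \emph{J. Amer. Statist. Assoc.}

Lu, J., Zhang, T., and Zhu, K. (2026). Fast rerandomization for balancing covariates in randomized experiments: a Metropolis--Hastings framework. arXiv:2602.07613.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. \emph{Ann. Statist.} 40.

Opper, M. and Winther, O. (2001). Adaptive and self-averaging Thouless--Anderson--Palmer mean-field theory for probabilistic modeling. \emph{Phys. Rev. E} 64.

Parisi, G. and Potters, M. (1995). Mean-field equations for spin models with orthogonal interaction matrices. \emph{J. Phys. A} 28.

Schindl, K. and Branson, Z. (2024). A unified framework for rerandomization using quadratic forms. arXiv:2403.12815.

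Turner, P., Meka, R., and Rigollet, P. (2020). Balancing Gaussian vectors in high dimension. \emph{Conference on Learning Theory}.

Tyler, D. E. (1987). Statistical analysis for the angular central Gaussian distribution on the sphere. \emph{Biometrika} 74.

Wang, Y. and Li, X. (2022). Rerandomization with diminishing covariate imbalance and diverging number of covariates. \emph{Ann. Statist.} 50.

Zhao, A. and Ding, P. (2024). No star is good news: a unified look at rerandomization based on $p$-values from covariate balance tests. \emph{J. Econometrics} 241.
\par}

\newpage
\appendix
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}

\begin{description}
\item[Appendix~\ref{app:sphere}:] The acceptance rule applied to one and to two uniform points on a sphere.
\item[Appendix~\ref{app:second}:] A second moment comparison of the assignments with the sphere.
\item[Appendix~\ref{app:proofs}:] Proofs of the results in the main text.
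\end{description}

\section{Asymptotic Theory on the Sphere}\label{app:sphere}

Conditions~\ref{c:inv} and~\ref{c:size} are in force in Appendices~\ref{app:sphere} and~\ref{app:second}, and $n$ is large. The letters $c,C$ denote positive constants that do not depend on $n$. A quantity is \emph{negligible} if it is $O(n^{-N})$ for every $N$.

Given $\Sig$, we may write $\X=\Or\X_0$. Here $\X_0$ is a fixed $m\times d$ matrix, and the columns of the $n\times m$ matrix $\Or$ form a uniformly random orthonormal basis of $\cH$. We choose $\X_0$ so that $\Or^T\G\Or=\operatorname{diag}(\nu_1,\dots,\nu_m)$, and write $\G$ for this diagonal matrix as well.

Let $\omega$ be the uniform distribution on the unit sphere of $\mathbb R^m$. For a point $v$ of the sphere put $z=\sqrt m\,\G^{-1/2}v$. Define
\[
\cA=\{v:v^T\G^{-1}v\le1\}=\{v:\|z\|^2\le m\},\qquad\alpha_0=\omega(\cA),\qquad\mu=\omega(\,\cdot\mid\cA).
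\]
Let $Z\sim\mathcal N(0,\I_m)$, $g=\G^{1/2}Z$ and $U=g/\|g\|$. For any positive definite $\G$, integrating out the radius shows that $U$ has density
\begin{equation}\label{eq:acg}
(\det\G)^{-1/2}(v^T\G^{-1}v)^{-m/2}
\end{equation}
with respect to $\omega$ (Tyler, 1987). Since $\tr\G=m$ and $\|\G\|\le\rho$, Bernstein's inequality gives $m/2\le\|g\|^2\le2m$ with probability at least $1-e^{-cn}$.

\begin{lemma}\label{lem:one}
\begin{enumerate}
\item[(a)] $\alpha_0=\{1+o(1)\}e^{-L}/(\sqrt\pi s)$.
\item[(b)] $\E_\mu P(z)=\{1+o(1)\}\E P(Z)$, uniformly over monomials $P$ of any fixed degree.
\item[(c)] $\mu$ is at most $C\sqrt n$ times the law of $U$.
\item[(d)] With $\delta_n=e^{-\log^2n}$, the probability $\mu(v^T\G^{-1}v\ge1-\delta_n)$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $B=\sum_j(\nu_j-1)Z_j^2$ and $R=\|g\|^2/\|Z\|^2=1+B/\|Z\|^2$, so that $U^T\G^{-1}U=1/R$. By \eqref{eq:acg},
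\begin{equation}\label{eq:change}
\int_\cA\varphi\,d\omega=e^{-L}\,\E\big[\varphi(U)R^{-m/2}\mathbf 1\{B\ge0\}\big].
\end{equation}
If some exponent of $P$ is odd, both sides of (b) vanish. So let $P(z)=\prod_jz_j^{2k_j}$ with $\sum_jk_j=k\ge0$. At $v=U$ we have $z=\sqrt{m/R}\,Z/\|Z\|$. The norm $\|Z\|$ is independent of the direction $Z/\|Z\|$, which determines $R$. Hence
\begin{equation}\label{eq:biased}
\int_\cA P(z)\,d\omega=e^{-L}\,\frac{m^k}{\E\|Z\|^{2k}}\;\E P(Z)\;\widetilde\E\big[R^{-m/2-k}\mathbf 1\{B\ge0\}\big],
\end{equation}
where $\widetilde\E$ refers to the law of $Z$ reweighted by $P(Z)$. Under this law the $Z_j^2$ are independent $\chi^2_{1+2k_j}$ variables.

We have $\sum_j(\nu_j-1)=0$ and $\max_j|\nu_j-1|/s\to0$. So $B/s$ converges in distribution to $\mathcal N(0,2)$ under the reweighted law, along any sequence of monomials of degree $2k$. Put $p_j=(\nu_j-1)^2/s^2$. These sum to one and are eventually at most $1/4$. The characteristic function of $B/s$ at $x$ therefore has modulus at most
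\[
\prod_j(1+4x^2p_j)^{-1/4}\le\prod_j(1+x^2)^{-p_j}=(1+x^2)^{-1}.
\]
By Fourier inversion, the density of $B/s$ converges uniformly to that of $\mathcal N(0,2)$. It follows that, for fixed $b>0$,
\[
\widetilde\E\Big[\Big(1+\frac B{bm}\Big)^{-m/2-k}\mathbf 1\{B\ge0\}\Big]
=\frac{1+o(1)}{2\sqrt\pi s}\int_0^\infty e^{-x/(2b)}dx=\frac{b+o(1)}{\sqrt\pi s}.
\]
For fixed $\varepsilon>0$, the event $|\,\|Z\|^2/m-1|>\varepsilon$ has exponentially small probability, while $s\le\rho\sqrt m$. Taking $b=1\pm\varepsilon$ and then $\varepsilon\to0$ shows that the last factor in \eqref{eq:biased} is $\{1+o(1)\}/(\sqrt\pi s)$. Since $m^k/\E\|Z\|^{2k}\to1$, this proves (a) and (b).

Part (c) follows from (a) and \eqref{eq:change}, because $R\ge1$ when $B\ge0$. The event in (d) corresponds to $0\le B\le2\delta_n\|Z\|^2$. As $B$ has a bounded density, this has probability at most $Cm\delta_n+e^{-cn}$. Now apply (c).
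\end{proof}

Let $(v,v')$ be a uniformly random pair of unit vectors with inner product $q$, and put $\Pi(q)=\Pp(v,v'\in\cA)/\alpha_0^2$. If $\mathbf Y=(y_1,y_2)$ is a uniformly random orthonormal pair, we may take
\begin{equation}\label{eq:pair}
v,\,v'=\sqrt{(1+q)/2}\;y_1\pm\sqrt{(1-q)/2}\;y_2 .
\end{equation}

\begin{lemma}\label{lem:pair}
For all $q$, $\Pi(q)\le C\sqrt n\,e^L$. For fixed $q_0<1$ and $|q|\le q_0$,
\[
\Pi(q)\le n^C\exp\{m(1-1/\rho)\mathcal J(q)\}.
\]
\end{lemma}

\begin{proof}
The first bound is $\Pi\le1/\alpha_0$. For the second, put $\mathbf N=\G^{-1}-\rho^{-1}\I\succeq0$ and $\mathbf D=\operatorname{diag}(1+q,1-q)$. If $v,v'\in\cA$, then
\[
\tr(\mathbf D\mathbf Y^T\mathbf N\mathbf Y)=v^T\mathbf Nv+v'^T\mathbf Nv'\le2(1-1/\rho),
\]
and so $\tr(\mathbf Y^T\mathbf N\mathbf Y)\le2/(1-q_0)$.

Let $\mathbf H$ be an $m\times2$ matrix of independent $\mathcal N(0,\rho)$ entries. Its polar decomposition is $\mathbf H=\mathbf Y\mathbf S^{1/2}$, where $\mathbf S=\mathbf H^T\mathbf H$ is independent of $\mathbf Y$. Let $E$ be the event $\|\mathbf S-m\I_2\|\le1$. On $E$ we have $\|\mathbf S^{1/2}\mathbf D\mathbf S^{1/2}-m\mathbf D\|\le C$. Thus $E$ and $v,v'\in\cA$ together imply $\tr(\mathbf D\mathbf H^T\mathbf N\mathbf H)\le2m(1-1/\rho)+C$. Markov's inequality gives
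\begin{align*}
\Pp(E)\,\Pp(v,v'\in\cA)&\le Ce^{m(1-1/\rho)}\,\E e^{-\tr(\mathbf D\mathbf H^T\mathbf N\mathbf H)/2}\\
&=Ce^{m(1-1/\rho)}\prod_\pm\det\{\I+\rho(1\pm q)\mathbf N\}^{-1/2}\\
&=Ce^{m(1-1/\rho)}\rho^{-m}e^{-2L}\prod_j\{1-q^2(1-\nu_j/\rho)^2\}^{-1/2}.
\end{align*}
For standard normal entries, $E$ has probability at least $cm^{-3/2}$, by the Wishart density and Stirling's formula. On $E$, the likelihood ratio of variance $\rho$ to variance one is $\rho^{-m}e^{(1-1/\rho)\tr\mathbf S/2}\ge c\rho^{-m}e^{m(1-1/\rho)}$. So $\Pp(E)\ge cm^{-3/2}\rho^{-m}e^{m(1-1/\rho)}$. Finally, $1-q^2x^2\ge(1-q^2)^x$ for $x\in[0,1]$, and $\sum_j(1-\nu_j/\rho)=m(1-1/\rho)$. Dividing by $\alpha_0^2\ge ce^{-2L}/n$ finishes the proof.
\end{proof}

\section{Comparing the Assignments with the Sphere}\label{app:second}

For a function $\Phi$ on the sphere, define the random average
\[
\cM\Phi=\frac1{|\cU|}\sum_{u\in\cU}\Phi(\Or^Tu),\qquad\text{so that}\qquad\E\,\cM\Phi=\int\Phi\,d\omega .
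\]
We use the following facts about spherical harmonics (Dai and Xu, 2013, Chapters 1 and 2). The harmonics of degree four, or equivalently the symmetric traceless four-tensors, form an irreducible representation of the orthogonal group. Its dimension is $d_4=(m-1)m(m+1)(m+6)/24$. The projection of $\Phi$ onto it is $\Phi_4(v)=\int d_4P_4(v^Tv')\Phi(v')\,d\omega(v')$, where
\[
P_4(q)=\frac{(m+2)(m+4)q^4-6(m+2)q^2+3}{m^2-1}.
\]
The average of such a harmonic over $\{v':v^Tv'=q\}$ is $P_4(q)$ times its value at $v$.

We also need two moments of complete randomization. Products of two and of four distinct signs have means $e_2=-1/(n-1)$ and $e_4=3/\{(n-1)(n-3)\}$. Expanding the powers gives, for a unit vector $x\in\cH$ and $u$ uniform on $\cU$,
\begin{equation}\label{eq:four}
\E(x^Tu)^2=\frac1m,\qquad n^2\,\E(x^Tu)^4=3-6e_2+3e_4-(2-8e_2+6e_4)\sum_ix_i^4 .
\end{equation}

Finally, we smooth the edge of the acceptance region by setting
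\[
f(v)=\alpha_0^{-1}\min\{1,\ \delta_n^{-1}(1-v^T\G^{-1}v)_+\}.
\]
Then $0\le f\le\mathbf 1_\cA/\alpha_0$, and $\int(\mathbf 1_\cA/\alpha_0-f)\,d\omega$ is negligible by Lemma~\ref{lem:one}(d).

\begin{lemma}\label{lem:second}
Let $F=zz^T$, or let $F=(\theta^Tz)^{2r}$ for a fixed integer $r\ge0$ and a deterministic unit vector $\theta$. Put $\Phi=fF$. Then, in the Frobenius norm,
\[
\E\Big\|\cM\Phi-\int\Phi\,d\omega-\cM\Phi_4\Big\|_F^2=O\Big(\frac{\log^8n}n\Big).
\]
In the scalar case, also $\E(\cM\Phi_4)^2\to0$.
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to one variable.} Let $k(v,v')=\langle F(v),F(v')\rangle$, which is $(z^Tz')^2$ or $(\theta^Tz)^{2r}(\theta^Tz')^{2r}$. It is nonnegative. It is also a sum of at most $n^C$ monomials of bounded degree, each bounded by $n^C$ on $\cA\times\cA$. For the pair \eqref{eq:pair} put
\[
K(q)=\E\{f(v)f(v')k(v,v')\},\qquad\text{so that}\qquad0\le K\le n^C\,\Pi .
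\]
Let $p$ be the density of the inner product of two independent draws from $\omega$. Let $h$ be the mass function of the inner product of two independent uniform elements of $\cU$. Explicitly,
\[
p(q)=\frac{\Gamma(m/2)}{\sqrt\pi\,\Gamma((m-1)/2)}(1-q^2)^{(m-3)/2},\qquad
h\Big(\frac{4j}n-1\Big)=\binom{n/2}j^2\Big/\binom n{n/2}.
\]
Put $\kappa=Kp$. By Lemma~\ref{lem:one}(b), $\int\kappa\le\|\E_\mu F\|_F^2$ is $O(n)$ in the matrix case and $O(1)$ in the scalar case.

Since $\Or$ is uniform, $\E\|\cM\Phi\|_F^2=\sum_qh(q)K(q)$. Let $c_4=\sum_qh(q)P_4(q)$. For any continuous $\Psi$ and any degree four harmonic $H$, the averaging property gives $\E\langle\cM\Psi,\cM H\rangle=c_4\int\langle\Psi,H\rangle d\omega$. Hence $\int\Phi\,d\omega$, $\cM\Phi_4$ and the remainder are orthogonal in mean square. Also $\E\|\cM\Phi_4\|_F^2=c_4d_4\int\kappa P_4$. With $\psi=1+c_4d_4P_4$, the quantity to be bounded therefore equals
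\begin{equation}\label{eq:goal}
\sum_qh(q)K(q)-\int\kappa(q)\psi(q)\,dq .
\end{equation}

\emph{Step 2: small inner products.} By \eqref{eq:four}, $\sum_qh(q)q^2=1/m$ and $n^2\sum_qh(q)q^4=3+4/n+O(n^{-2})$. This gives $c_4=4n^{-3}\{1+O(1/n)\}$. Let $q_n=n^{-1/2}\log n$. For $|q|\le2q_n$,
\[
\psi(q)=1+\frac{n^2q^4-6nq^2+3}{6n}+O\Big(\frac{\log^4n}{n^2}\Big).
\]
In the same range, Stirling's series gives
\begin{align*}
h(q)&=\frac4n\sqrt{\frac n{2\pi}}\,(1-q^2)^{-1}\exp\Big\{-n\cI(q)-\frac3{4n}+O\Big(\frac{\log^2n}{n^2}\Big)\Big\},\\
p(q)&=\sqrt{\frac n{2\pi}}\,(1-q^2)^{-2}\exp\Big\{-n\mathcal J(q)-\frac5{4n}+O\Big(\frac1{n^2}\Big)\Big\}.
\end{align*}
Since $\mathcal J-\cI=q^4/6+O(q^6)$, the logarithm of $nh/(4p)$ is $nq^4/6-q^2+1/(2n)+O(n^{-2}\log^6n)$. Thus, at lattice points with $|q|\le2q_n$,
\begin{equation}\label{eq:local}
h(q)=\frac4n\,p(q)\psi(q)\Big\{1+O\Big(\frac{\log^8n}{n^2}\Big)\Big\}.
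\end{equation}

\emph{Step 3: large inner products.} We show that $|q|>q_n$ contributes negligibly to both terms of \eqref{eq:goal}. The entropy bound on binomial coefficients gives $h(q)\le(n+1)e^{-n\cI(q)}$, with $\cI(\pm1)=\log2$. By Condition~\ref{c:size}(iii), we can fix $q_0\in(0,q_\rho)$ with $\cI(q_0)>\limsup L/n$. For $|q|\ge q_0$, the first bound of Lemma~\ref{lem:pair} gives $hK\le e^{-cn}$. For $0<|q|\le q_0$,
\[
\cI(q)/\mathcal J(q)\ge\cI(q_0)/\mathcal J(q_0)>1-1/\rho .
\]
The second bound then gives $hK\le n^Ce^{-cnq^2}$, which is negligible for $|q|>q_n$.

For the integral, let $U'=g'/\|g'\|$ be an independent copy of $U$. By Lemma~\ref{lem:one}(c),
\[
\int_{|q|>q_n}\kappa\,(1+|\psi|)\le n^C\,\Pp(|U^TU'|>q_n).
\]
Given $U'$, the variable $g^TU'$ is centered normal with variance at most $\rho$. So this probability is at most $2e^{-mq_n^2/(4\rho)}+e^{-cn}$, which is negligible. In the scalar case it follows that $\E(\cM\Phi_4)^2=\int\kappa(\psi-1)=O(n^{-1}\log^4n)$, as claimed.

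\emph{Step 4: Fourier decay.} We claim that
\begin{equation}\label{eq:decay}
\widehat\kappa(x)=\iint f(v)f(v')k(v,v')e^{ixv^Tv'}d\omega\,d\omega
\quad\text{satisfies}\quad|\widehat\kappa(x)|\le e^{-cn}\ \text{ for }|x|\ge n/2 .
\end{equation}
Both $f$ and $\omega$ are invariant under sign changes of coordinates. Each monomial of $k$ involves a set $J$ of coordinates of bounded size. Average over the signs of the coordinates of $v$ outside $J$, and then apply Lemma~\ref{lem:one}(c). This gives
\[
|\widehat\kappa(x)|\le n^C\max_J\E\prod_{j\notin J}|\cos(xU_jU_j')| .
\]
At least $m/(2\rho)$ of the $\nu_j$ lie in $[1/2,\rho]$. From those outside $J$, form at least $cn$ disjoint pairs $(j,j^*)$, and write $(g_j,g_{j^*})=r_j(\cos\vartheta_j,\sin\vartheta_j)$. Call a pair good if $1\le r_j\le2$ and $|g_j'|\ge1$. Pairs are good independently, with probability bounded below. So with probability at least $1-e^{-cn}$ there are at least $cn$ good pairs and $\|g\|\|g'\|\le2m$.

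Condition on $g'$, the radii, and the unpaired coordinates of $g$. This fixes $\|g\|$ and leaves the angles independent. On the event just described, the angle of a good pair has density bounded below, and $xU_jU_j'=b_j\cos\vartheta_j$ with $|b_j|\ge1/4$. Now $1-|\cos w|\ge\frac12\sin^2w$. The integral $\int_0^{2\pi}\sin^2(b\cos\vartheta)d\vartheta$ is continuous, is positive for $b\neq0$, and tends to $\pi$ as $|b|\to\infty$. Each good pair therefore contributes a factor of at most $1-c$, which proves \eqref{eq:decay}.

\emph{Step 5: from the sum to the integral.} Let $\zeta(q)=\zeta_0(q/q_n)$, where $\zeta_0$ is a fixed smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put $\varphi=\kappa\psi\zeta\ge0$.

We first show that $\varphi$ is Lipschitz with constant $e^{C\log^2n}$. Take $q,q'\in[-2q_n,2q_n]$, and build both pairs \eqref{eq:pair} from the same $\mathbf Y$. Each pair is obtained from the other by a $2\times2$ matrix $\I_2+O(|q-q'|)$. If either pair lies in $\cA\times\cA$, the corresponding vectors $(z,z')$ therefore differ by $O(\sqrt m\,|q-q'|)$. The function $\alpha_0^2f(v)f(v')k(v,v')$ vanishes outside $\cA\times\cA$ and is $n^C\delta_n^{-1}$-Lipschitz in $(z,z')$. Hence
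\[
|K(q)-K(q')|\le n^C\delta_n^{-1}\{\Pi(q)+\Pi(q')\}\,|q-q'| .
\]
Lemma~\ref{lem:pair} gives $\Pi\le e^{C\log^2n}$ in this range. The function $p\psi\zeta$ and its derivative are bounded by $n^C$, so the Lipschitz bound follows.

By Poisson summation over the lattice of spacing $4/n$,
\[
\Big|\frac4n\sum_q\varphi(q)-\int\varphi\Big|\le\sum_{l\ne0}|\widehat\varphi(\pi nl/2)| .
\]
Parseval's identity for the derivative of the periodization of $\varphi$ gives $\sum_ll^2|\widehat\varphi(\pi nl/2)|^2\le e^{C\log^2n}$. By the Cauchy--Schwarz inequality, the terms with $|l|>e^{\sqrt n}$ have a negligible sum.

For the other terms we use $2\pi\widehat\varphi=\widehat\kappa*\widehat{\psi\zeta}$. Integration by parts gives $|\widehat{\psi\zeta}(x)|\le C_N\min\{1,(\sqrt n/|x|)^N\}$ for every $N$. Split the convolution according to whether the argument of $\widehat\kappa$ exceeds $n/2$ in absolute value. Using \eqref{eq:decay} and $|\widehat\kappa|\le Cn$, we get
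\[
|\widehat\varphi(\pi nl/2)|\le C\sqrt n\,e^{-cn}+C_N\,n^2(|l|\sqrt n)^{-N}.
\]
The sum over $0<|l|\le e^{\sqrt n}$ is negligible too.

Combining this with \eqref{eq:local} and Step 3, up to negligible terms,
\[
\sum_qh(q)K(q)=\Big\{1+O\Big(\frac{\log^8n}{n^2}\Big)\Big\}\int\varphi
\qquad\text{and}\qquad\int\kappa\psi=\int\varphi .
\]
Since $\int\varphi\le2\int\kappa=O(n)$, the difference \eqref{eq:goal} is $O(n^{-1}\log^8n)$.
\end{proof}

\section{Proofs from the Main Text}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:cov}}

\begin{proof}
We have $\alpha=\cM\mathbf 1_\cA$. In the basis $\Or$, the matrix $\G^{-1/2}\Cv\,\G^{-1/2}$ equals $\cM(\mathbf 1_\cA zz^T)/\cM\mathbf 1_\cA$. Since $\|z\|^2\le m$ on $\cA$, replacing $\mathbf 1_\cA/\alpha_0$ by $f$ changes these averages by terms of negligible expected norm. Lemma~\ref{lem:second} with $r=0$ gives $\cM f=1+o_p(1)$. Together with Lemma~\ref{lem:one}(a), this proves the formula for $\alpha$.

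Now let $\Phi=fzz^T$. The matrix $\int\Phi\,d\omega$ is diagonal by sign symmetry, and its entries tend to one uniformly by Lemma~\ref{lem:one}(b). By Lemma~\ref{lem:second}, it remains to show that $\|\cM\Phi_4\|=o_p(1)$. The Frobenius norm of this term need not tend to zero, so we compute the term.

Let $o_1,\dots,o_n\in\mathbb R^m$ be the rows of $\Or$. They satisfy $o_i^To_j=\mathbf 1\{i=j\}-1/n$ and $\sum_io_io_i^T=\I$. Put $\mathsf S=\sum_io_i^{\otimes4}$. By \eqref{eq:four}, the average over $u\in\cU$ of $d_4P_4(v^T\Or^Tu)$ is an affine function of $\sum_i(o_i^Tv)^4$. Its mean over $\Or$ is zero. It therefore equals
\[
b_n\big\langle\mathsf S-\E\mathsf S,(\G^{1/2}z)^{\otimes4}\big\rangle,\qquad
b_n=-\frac{d_4(m+2)(m+4)(2-8e_2+6e_4)}{(m^2-1)\,n^2m^2}\to-\frac1{12}.
\]
Consequently,
\[
(\cM\Phi_4)_{jl}=b_n\langle\mathsf S-\E\mathsf S,\mathsf T_{jl}\rangle,\qquad
\mathsf T_{jl}=\int f\,z_jz_l\,(\G^{1/2}z)^{\otimes4}\,d\omega .
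\]

Contracting two indices of $\mathsf S$ gives the nonrandom matrix $(m/n)\I$, so $\mathsf S-\E\mathsf S$ is symmetric and traceless. Its law is rotation invariant. By irreducibility, its covariance is a multiple of the identity on a space of dimension $d_4$. Since $\|\mathsf S\|_F^2=\sum_{i,j}(o_i^To_j)^4\le n$, every fixed four-tensor $\mathsf T$ satisfies
\begin{equation}\label{eq:schur}
\E\langle\mathsf S-\E\mathsf S,\mathsf T\rangle^2\le n\|\mathsf T\|_F^2/d_4\le Cn^{-3}\|\mathsf T\|_F^2 .
\end{equation}

Let $\mathsf T^0_{jl}=\E(Z_jZ_l\,g^{\otimes4})$. The entries of $\mathsf T_{jl}$ and $\mathsf T^0_{jl}$ vanish unless their six indices can be grouped in equal pairs, which leaves at most $15m^3$ entries in all. By Lemma~\ref{lem:one}(b,d) and $\nu_j\le\rho$, these entries differ by $o(1)$ uniformly. Thus $\sum_{j,l}\|\mathsf T_{jl}-\mathsf T^0_{jl}\|_F^2=o(n^3)$. By \eqref{eq:schur}, replacing $\mathsf T$ by $\mathsf T^0$ changes $\cM\Phi_4$ by $o_p(1)$ in Frobenius norm.

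Write $\gamma_i=o_i^T\G o_i$. The Gaussian moment formula gives
\[
\big(\langle\mathsf S,\mathsf T^0_{jl}\rangle\big)_{j,l}
=3\Big(\sum_i\gamma_i^2\Big)\I+12\,\G^{1/2}\Big(\sum_i\gamma_io_io_i^T\Big)\G^{1/2}.
\]
We must show that this matrix is within $o_p(1)$ of its mean. The scalar $\sum_i\gamma_i^2=\langle\mathsf S,\G\otimes\G\rangle$ has variance $O(1/n)$ by \eqref{eq:schur}. The second term is within $12\rho\max_i|\gamma_i-1|$ of $12\G$ in operator norm. Each $o_i$ is uniform on the sphere of radius $\sqrt{m/n}$, and $\gamma_i$ is a $2\rho$-Lipschitz function of $o_i$ with mean $m/n$. Concentration on the sphere and a union bound give $\E\max_i|\gamma_i-1|=O(\sqrt{\log n/n})$. This completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:complete}}

\begin{proof}
Write $\X=\Or\X_0$, draw $u$ from $\cD$, and put $v=\Or^Tu$ and $\G_0=m\,\E(vv^T)$. Let $\mathcal X\subset\mathbb R^m$ be the column space of $\X_0$. For a positive semi-definite $\mathbf T$ define
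\[
r(\mathbf T)=\sup\Big\{\frac4m(\X_0\beta+e)^T\mathbf T(\X_0\beta+e):\ \frac4m\|e\|^2\le\sigma^2\Big\}.
\]
An expected supremum is at least the supremum of the expectations, so $\E\mathcal R_\cD(\beta,\sigma)\ge r(\G_0)$.

Under complete randomization $v$ has law $\omega$. By data processing, the law of $v$ under $\cD$ has divergence at most $L_\cD$ from $\omega$. In particular it has a density, and $\G_0\succ0$. The divergence is at least the expected logarithm of any probability density, and we use \eqref{eq:acg} with $\G_0$. Since $\E(v^T\G_0^{-1}v)=1$, Jensen's inequality gives
\begin{equation}\label{eq:det}
L_\cD\ge-\tfrac12\log\det\G_0-\tfrac m2\,\E\log(v^T\G_0^{-1}v)\ge-\tfrac12\log\det\G_0 .
\end{equation}
The design depends on $\Or$ only through $\Or\X_0$. So the law of $v$ is invariant under orthogonal maps that fix $\mathcal X$ pointwise. Hence $\G_0$ preserves $\mathcal X$ and is a multiple $\rho_0$ of the identity on $\mathcal X^\perp$. We turn $\G_0$ into a valid target in three steps, none of which depends on $(\beta,\sigma)$.

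\emph{Step 1.} If $\|\G_0\|=\rho_0$, put $\G_1=\G_0$. Otherwise, obtain $\G_1$ by capping the eigenvalues on $\mathcal X$ at a level $\rho_1$ and raising those on $\mathcal X^\perp$ to $\rho_1$. We choose $\rho_1\in[\rho_0,\|\G_0\|]$ so that the trace remains $m$. The changed eigenvalues are replaced by their average, so $\det\G_1\ge\det\G_0$.

We claim that $r(\G_1)\le r(\G_0)$. Let $w\in\mathcal X$ be a top unit eigenvector of $\G_0$, signed so that $b=w^T\X_0\beta\ge0$. Given $e$, let $e_w=w^Te$ and let $e_\perp$ be the component of $e$ in $\mathcal X^\perp$. Form $e'$ by deleting $e_\perp$ and replacing $e_w$ with $e_w'=(e_w^2+\|e_\perp\|^2)^{1/2}$. Then $\|e'\|=\|e\|$ and $(b+e_w')^2\ge(b+e_w)^2+\|e_\perp\|^2$. Since $\G_1\preceq\G_0$ on $\mathcal X$ and $\rho_1\le\|\G_0\|$, the value of $\G_0$ at $\X_0\beta+e'$ is at least that of $\G_1$ at $\X_0\beta+e$. This proves the claim.

\emph{Step 2.} Put $\G_2=(1-\epsilon)\G_1+\epsilon\I$. Then $r(\G_2)\le r(\G_0)+\epsilon\,\mathcal R_{\rm CR}(\beta,\sigma)$. Concavity of $\log\det$ and $\det\G_1\le1$ give $\det\G_2\ge\det\G_1$. The eigenvalue on $\mathcal X^\perp$ is the largest, so it lies between $1$ and $m/(m-d)\le2+o(1)$.

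We also have $-\frac12\log\det\G_2\le n/2$. If $\epsilon=0$ this follows from \eqref{eq:det}. Otherwise it holds because $d$ eigenvalues are at least $e^{-n/d}$ and the rest are at least one.

\emph{Step 3.} Let $k=\min\{d,\lfloor\frac13\log_2n\rfloor\}$. Divide $k$ of the eigenvalues of $\G_2$ on $\mathcal X$ by four, and rescale to trace $m$. The rescaling factor is at least one and is $1+O(k/n)$. Call the result $\G_3$. Then $\G_3\preceq\{1+o(1)\}\G_2$, and $k$ of its eigenvalues are at most $1/2+o(1)$. Thus $\G_3$ has
\[
\|\G_3\|\le2+o(1),\qquad s^2\ge k/5\to\infty,\qquad L\le\min(L_\cD,n/2)+\tfrac13\log n .
\]
It satisfies Condition~\ref{c:size}, because $\ell$ is continuous and $\ell(2)>1/2$.

Put $\rho_3=\|\G_3\|>1$. The matrix $\G_3^{-1}-\rho_3^{-1}\I$ is positive semi-definite with range in $\mathcal X$, so it equals $4\X_0\A\X_0^T/m$ for some $\A\succeq0$. With $a=m(1-1/\rho_3)$ and $t=1$, the target \eqref{eq:G} is $\Or\G_3\Or^T$. Theorem~\ref{thm:cov} gives $\mathcal R_{\A,a}(\beta,\sigma)\le\{1+o_p(1)\}r(\G_3)$ uniformly in $(\beta,\sigma)$. It also gives $\alpha\ge c\,e^{-L_\cD}n^{-5/6}$ with probability tending to one. Both assertions follow.
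\end{proof}

\subsection{Proof of Theorem~\ref{thm:euclid}}

\begin{proof}
Solving the ridge regression gives $\mathcal L_\lambda(y)=\frac4my^T(\I+\M_{\I_d}/\lambda)^{-1}y$. Hence $\mathcal K_\lambda(\cD)$ is the smallest $\mathcal K$ for which
\begin{equation}\label{eq:loewner}
\Cv\preceq\mathcal K\,(\I+\M_{\I_d}/\lambda)^{-1}=(\mathcal K/\rho_\lambda)\,\G_\lambda .
\end{equation}
Since $\tr\Cv=\tr\G_\lambda=m$, we get $\mathcal K\ge\rho_\lambda$. If $\mathcal K\le(1+\delta)\rho_\lambda$, then $\G_\lambda-\Cv$ is the difference of $(1+\delta)\G_\lambda-\Cv$ and $\delta\G_\lambda$. Both are positive semi-definite with trace $\delta m$. This proves (a).

The threshold in \eqref{eq:threshold} is $a=m\lambda(\rho_\lambda-1)$. With $\A=\I_d$ and $t=1/(\lambda\rho_\lambda)$, the target \eqref{eq:G} is $\G_\lambda$. Theorem~\ref{thm:cov} and \eqref{eq:loewner} give (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ball}}

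\begin{proof}
Every outcome in the class has $\mathcal L_\lambda(y)\le\sigma^2+\lambda\beta_{\max}^2$, so the upper bound follows from Theorem~\ref{thm:euclid}(b).

For the lower bound put $S_k=\sum_{j\le m}(\lambda_j+\lambda)^{-k}$ and $b^2=(\beta_{\max}^2+\sigma^2/\lambda)/S_1$, so that $\mathcal R^*=mb^2$. Stationarity in $\lambda$ gives $b^2\lambda^2S_2=\sigma^2$, and hence $b^2(S_1-\lambda S_2)=\beta_{\max}^2$. Let $w_1,\dots,w_m$ be orthonormal eigenvectors of $\M_{\I_d}$, and consider $y=\frac12\sqrt m\,b\sum_j\pm w_j$. For every choice of signs, the ridge coefficients and residual of $y$ satisfy
\[
\|\beta\|^2=b^2\sum_j\frac{\lambda_j}{(\lambda_j+\lambda)^2}=\beta_{\max}^2,\qquad
V(e)=b^2\sum_j\frac{\lambda^2}{(\lambda_j+\lambda)^2}=\sigma^2 .
\]
All these outcomes therefore lie in the class. Under any design, their average mean squared error is $b^2\tr\Cv=\mathcal R^*$.
\end{proof}

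\subsection{Proof of Proposition~\ref{prop:barrier}}

\begin{proof}
Let $\mathbf T=\I+\M_{\I_d}/\lambda$. By \eqref{eq:loewner}, every design has
\[
\mathcal K_\lambda(\cD)\ge\tr(\Cv\mathbf T)/m\ge\min_{u\in\cU}u^T\mathbf Tu .
\]
The density \eqref{eq:acg} integrates to one, so for each fixed $u$ we have $\E(u^T\mathbf Tu)^{-m/2}=(\det\mathbf T)^{-1/2}=\mathrm{GM}^{-m/2}$. Markov's inequality gives $\Pp(u^T\mathbf Tu\le\mathrm{GM}/4)\le2^{-m}$. A union bound with $|\cU|\le2^n/\sqrt n$ finishes the proof.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:clt}}

\begin{proof}
Condition on the Gram matrix of $(\X,y)$. Then $(\X,y)=\Or(\X_0,y_0)$ with $(\X_0,y_0)$ fixed. The standardized estimator equals $\theta^Tz$ at $v=\Or^Tu$, where $\theta=\G^{1/2}y_0/\|\G^{1/2}y_0\|$. Its odd moments vanish by symmetry. By Lemmas~\ref{lem:one}(d) and~\ref{lem:second}, its moment of order $2r$ is
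\[
\frac{\cM\{\mathbf 1_\cA(\theta^Tz)^{2r}\}}{\cM\mathbf 1_\cA}=\E_\mu(\theta^Tz)^{2r}+o_p(1).
\]
In the expansion of $(\theta^Tz)^{2r}$, the monomials with nonzero mean have nonnegative coefficients. So Lemma~\ref{lem:one}(b) gives $\E_\mu(\theta^Tz)^{2r}\to(2r-1)!!$. All the estimates are uniform in $\theta$, and the method of moments completes the proof.
\end{proof}

\end{document}
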